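# Exactness and Limits of Single-Integral Lyapunov Functionals for Boundary Observers of Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-gain boundary observers for linear conservation laws with Lipschitz boundary dynamics are considered. Their convergence is usually proved with a single-integral Lyapunov functional, whereas converse theorems also use a double integral. We ask when the double integral can be dropped at no cost if the weights may vary in space. In every dimension, a single integral is as good as any quadratic functional once transport is fast enough. The speed threshold is explicit when the nonlinearity enters through the identity matrix. Otherwise, the result holds for gains that stabilize the transport-free error and for bounded Lipschitz constants. For scalar boundary dynamics and arbitrary speeds, a necessary and sufficient frequency condition is given. A single integral is lossless for all data precisely when both the ODE and the PDE are scalar. For third-order boundary dynamics, no fixed number of additional integral states closes the gap.

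## I. Introduction

Pipelines, open channels and transmission lines are commonly modeled by hyperbolic conservation laws with sensors at an end of the domain [4]. When the inflow is generated by an ODE, a simple state estimator is a copy of the model driven by the output error through a constant gain. Its convergence is established in [5] for stable boundary dynamics. Ferrante and Cristofaro removed this restriction by adding a cross term to the Lyapunov functional, first for linear dynamics [7] and then for Lipschitz dynamics [8]; see also [18]. The functional in [8] is a single integral, with an exponential weight and a constant cross term.

The estimation error obeys a delay equation, for which converse Lyapunov theorems are available [12], [15], also with nonlinear perturbations [17]. The resulting functionals contain a double integral. Even the functional computed in [15] for $\dot\eta(t)=-\eta(t-1)$ has one. One may instead use finitely many integral states, as in [2]. For one delay, a sufficiently large number of them, depending on the system, always suffices [1]. To our knowledge, it has not been determined when such terms can be omitted altogether. The closest result in spirit is [3], which characterizes the existence of diagonal single-integral functionals for $2\times2$ systems without boundary dynamics.

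In this paper we keep the form of the functional in [8], free its weights, and ask what it can certify for a given gain. The answers are as follows.

1. For fast transport, it attains the exact bound of the circle criterion, and so matches every quadratic functional (Theorem 1). This holds above an explicit speed when the nonlinearity enters through the identity. In general it holds above a finite speed, if the transport-free linear error is stable and the Lipschitz constant is bounded.
2. For scalar boundary dynamics, it exists exactly when the circle criterion survives replacing each transit time by any number of no larger modulus (Theorem 2).
3. It is lossless for all data if and only if the ODE and the PDE are both scalar (Theorem 3).
4. For one conservation law and a third-order ODE, the number of integral states that must be added is unbounded, however their kernels are chosen (Theorem 4).

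The proof of Theorem 1 combines the slow solutions of Ryabov and Driver [6], the invariant subspace method for Riccati equations [16], and a change of variables of the type used in [13]. The angle estimate behind Theorem 2 is a form of the Mandelstam–Tamm inequality [14].

Section II states the problem and collects preliminary results. Section III gives the exact conditions, and Section IV establishes the limits of the class. Section V contains a comparison with [8], and Section VI concludes.

**Notation.** The Euclidean norm is $|\cdot|$, operator and Hilbert space norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\operatorname{He}(A)=A+A^\top$ and $j=\sqrt{-1}$. A real quadratic form is extended to complex vectors by adding its values at the real and imaginary parts. This extension preserves inequalities.

## II. Problem Formulation and Preliminary Results

For $z\in(0,1)$, the plant studied in [8] is
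$$
\partial_tx+\Lambda\partial_zx=0,\quad x(t,0)=C\chi,\quad \dot\chi=A\chi+B\Psi(Z\chi),\quad y=Mx(t,1).
$$
Here $x\in\mathbb R^{n_x}$, $\chi\in\mathbb R^{n_\chi}$, $\Lambda=\operatorname{diag}(\lambda_i)\succ0$, and $\Psi$ has Lipschitz constant $\ell\ge0$. The observer is a copy of the plant with $L(y-M\hat x(t,1))$ added to the ODE. The errors $\varepsilon=x-\hat x$ and $\eta=\chi-\hat\chi$ satisfy
$$
\partial_t\varepsilon+\Lambda\partial_z\varepsilon=0,\quad \varepsilon(t,0)=C\eta,\quad \dot\eta=A\eta-LM\varepsilon(t,1)+B\rho, \tag{1}
$$
where $\rho=\Psi(Z\chi)-\Psi(Z\hat\chi)$. Along solutions,
$$
S(\eta,\rho):=\ell^2|Z\eta|^2-|\rho|^2\ge0 .
$$

Let $\tau_i=1/\lambda_i$ and $\tau=\max_i\tau_i$. Let $b_i$ be the columns of $-LM$ and $c_i$ the rows of $C$, and set
$$
A_i=b_ic_i,\qquad \Delta(s)=sI-A-\sum_iA_ie^{-s\tau_i}.
$$
We often use the profiles $g_i(\theta)=\varepsilon_i(\theta/\tau_i)$, $\theta\in[0,\tau_i]$, which travel at unit speed.

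### A. Abstract Formulation

The state $\xi=(\varepsilon,\eta)$ belongs to $\mathcal Z=\mathcal L^2(0,1;\mathbb R^{n_x})\times\mathbb R^{n_\chi}$. Let $\mathcal D$ be the set of states with $\varepsilon\in\mathcal H^1$ and $\varepsilon(0)=C\eta$. For $\xi\in\mathcal D$, any vector $\rho$, and a bounded quadratic form $V$ on $\mathcal Z$, write
$$
u=\varepsilon(1),\qquad v=A\eta-LMu+B\rho,\qquad \dot V=DV(\xi)(-\Lambda\varepsilon',v).
$$

**Definition 1.** A bounded quadratic form $V$ is a *certificate* if, for some $\alpha>0$ and $\iota\ge0$,
$$
V\ge\alpha\|\xi\|^2,\qquad \dot V+\iota S\le-\alpha\|\xi\|^2\qquad\forall \xi\in\mathcal D,\ \forall\rho. \tag{2}
$$
A form is *single-integral* if
$$
V=\int_0^1\big(\varepsilon^\top P_1(z)\varepsilon+2\eta^\top P_2(z)\varepsilon\big)dz+\eta^\top P_3\eta, \tag{3}
$$
with $P_1,P_2$ of class $\mathcal C^1$ on $[0,1]$, $P_1$ diagonal, and $P_3$ symmetric. ∘

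As in [8], a certificate yields global exponential convergence of the observer for every $\ell$-Lipschitz $\Psi$. The functional of [8] is (3) with $P_1(z)=e^{-\mu z}P_1$ and constant $P_2$.

For $\rho=0$ and $t\ge\tau$, the error $\eta$ solves a retarded equation with characteristic matrix $\Delta$. The linear error dynamics are therefore exponentially stable if $\det\Delta$ has no zero in $\operatorname{Re}s\ge0$ [9]. In that case we call $\Delta$ *stable*. Zeros in this half-plane satisfy $|s|\le\|A\|+\sum_i\|A_i\|$. By Rouché's theorem, a continuous change of the data can destroy stability only through an imaginary zero.

### B. Preliminary Results

**Fact 1.** *If a certificate exists, then*
$$
\Delta\text{ is stable},\qquad \ell\|Z\Delta(j\omega)^{-1}B\|<1\quad\forall\omega\in\mathbb R. \tag{C}
$$

*Proof.* Let $\operatorname{Re}s\ge0$, $\Delta(s)\eta=B\rho$ and $\eta\ne0$. At $\xi=(e^{-s\Lambda^{-1}z}C\eta,\eta)$ one has $\dot V=2\operatorname{Re}s\,V\ge0$. Hence (2) gives $|\rho|>\ell|Z\eta|$, which implies both assertions. ∎

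Condition (C) is the classical circle criterion. It leads to the following question.

**Problem 1.** Determine when (1) has a single-integral certificate, and in particular when (C) is enough for one to exist. ∘

The next two propositions serve, respectively, to construct and to exclude certificates.

**Proposition 1.** *Let $\Delta$ be stable. Let a bounded quadratic form $V$ satisfy $\dot V+\iota S\le-\alpha|\eta|^2$, with $\alpha>0$ and $\iota\ge0$. Then adding a suitable single-integral form to $V$ gives a certificate.*

*Proof.* Along classical solutions with $\rho=0$, $V$ is nonincreasing and tends to zero. Thus $V\ge0$ on $\mathcal D$, and on $\mathcal Z$ by density. The coercive form $V_1=|\eta|^2+\int_0^1(2-z)\varepsilon^\top\Lambda^{-1}\varepsilon\,dz$ satisfies, for some constant $c$,
$$
\dot V_1+S=2\eta^\top v+2|C\eta|^2-|u|^2-\|\varepsilon\|^2+S\le c|\eta|^2-\|\varepsilon\|^2 .
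$$
Take $V+\delta V_1$, with multiplier $\iota+\delta$ and small $\delta>0$. ∎

In particular, if $B=0$ and $\Delta$ is stable, some certificate exists: apply Proposition 1 to $V(\xi(0))=\int_0^\infty|\eta(t)|^2dt$.

**Proposition 2.** *Let $\eta\neq0$, $u$, $\rho$ and $\varepsilon(z)$ be real matrices with $m$ columns, with $\varepsilon$ measurable. Set $v=A\eta-LMu+B\rho$, and let $\varepsilon_i,u_i$ denote rows. Assume that:*

1. *$\operatorname{He}(\eta v^\top)=0$ and $\|\rho\|_F\le\ell\|Z\eta\|_F$;*
2. *$|\varepsilon_i(z)|=|u_i|=|c_i\eta|$ for all $i$ and $z$;*
3. *each $r_i=\eta\varepsilon_i^\top$ is absolutely continuous, with $r_i'=\tau_iv\varepsilon_i^\top$, $r_i(0)=\eta(c_i\eta)^\top$ and $r_i(1)=\eta u_i^\top$.*

*Then no single-integral certificate exists.*

*Proof.* Let $p_i$ be the diagonal entries of $P_1$ and $q_i$ the columns of $P_2$. For an ordinary state, integration by parts gives
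$$
\begin{aligned}
\dot V={}&2\eta^\top P_3v+\sum_i\lambda_i\Big[\int_0^1p_i'\varepsilon_i^2dz+p_i(0)(c_i\eta)^2-p_i(1)u_i^2\Big]\\
&+2\sum_i\lambda_i\Big[\int_0^1(\eta^\top q_i'+\tau_iv^\top q_i)\varepsilon_i\,dz+\eta^\top q_i(0)c_i\eta-\eta^\top q_i(1)u_i\Big].
\end{aligned}
$$
With this expression, (2) extends by density to arbitrary $\varepsilon\in\mathcal L^2$ and an independent vector $u$.

Apply (2) to the $m$ columns and add. The first term sums to zero by 1), and the first bracket by 2). By 3), the second bracket sums to
$$
\int_0^1(q_i^\top r_i)'dz+q_i(0)^\top r_i(0)-q_i(1)^\top r_i(1)=0 .
$$
The values of $S$ have a nonnegative sum, which contradicts (2). ∎

## III. Necessary and Sufficient Conditions

### A. Fast Transport

**Theorem 1.** *A single-integral certificate exists if and only if* (C) *holds, in each of the following cases.*

*(a) $B=I$ and $\min_i\lambda_i\ge30\,(\|A\|+\|LM\|_F\|C\|_F)$.*

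*(b) $A-LMC$ is Hurwitz, $\ell\le\bar\ell$, and $\min_i\lambda_i\ge\lambda_0$, for a finite constant $\lambda_0$ depending only on $A,B,C,L,M,Z,\bar\ell$.*

Neither threshold depends on the margin by which (C) holds. The gap is therefore exactly zero at finite speeds.

*Proof.* Necessity is Fact 1, so assume (C). After rescaling time, $\varepsilon$ and $\rho$ by positive constants, we may suppose that
$$
\|A\|+\|LM\|_F\|C\|_F\le1,\quad \|LM\|_F,\|C\|_F,\|B\|\le1,\quad \ell\|Z\|<1,\quad \tau\le\tfrac1{30}.
$$
In case (a) we make the first relation an equality and keep $B=I$. Then $\ell\|Z\|\le\ell\|Z\Delta(0)^{-1}\|\,\|\Delta(0)\|<1$. In case (b) we scale once so that $\bar\ell\|Z\|<1$, and take $\lambda_0$ large. With $\bar A=A-LMC$, we have $\|\bar A\|\le1$ and $\sum_i\|A_i\|\le1$.

Since $\Delta(j\omega)^{-1}\to0$ as $|\omega|\to\infty$, there is $\alpha>0$ such that $Q=\ell^2Z^\top Z+\alpha I$ satisfies
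$$
\|Q\|\le1,\qquad \|Q^{1/2}\Delta(j\omega)^{-1}B\|<1\quad\forall\omega. \tag{4}
$$

*Step 1: slow solutions of the Hamiltonian equations.* Consider
$$
H=H_0+\sum_i\begin{bmatrix}A_i&0\\0&0\end{bmatrix}(e^{-\tau_iH}-I)-\sum_i\begin{bmatrix}0&0\\0&A_i^\top\end{bmatrix}(e^{\tau_iH}-I),\qquad H_0=\begin{bmatrix}\bar A&BB^\top\\-Q&-\bar A^\top\end{bmatrix}.
$$
We have $\|H_0\|\le2$. On the ball $\|H\|\le3$, the right-hand side is within $2(e^{3\tau}-1)\le7\tau$ of $H_0$ and has Lipschitz constant at most $2\tau e^{3\tau}<1$. Hence there is a solution with $\|H\|\le3$ and $\|H-H_0\|\le7\tau$.

Every function $(\eta(t),\psi(t))=e^{tH}\zeta$ satisfies
$$
\dot\eta=A\eta+\sum_iA_i\eta(t-\tau_i)+BB^\top\psi,\qquad \dot\psi=-Q\eta-A^\top\psi-\sum_iA_i^\top\psi(t+\tau_i). \tag{5}
$$
If $H\zeta=j\omega\zeta$, then $\Delta(j\omega)\eta=BB^\top\psi$ and $\Delta(j\omega)^*\psi=Q\eta$. Thus $\eta^*Q\eta=|B^\top\psi|^2$, and (4) forces $B^\top\psi=0$. It follows that $\eta=0$ and $\psi=0$. So $H$ has no imaginary eigenvalue.

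*Step 2: the stable subspace.* For two solutions with initial values $\zeta_1,\zeta_2$, define
$$
J(\zeta_1,\zeta_2)=\psi_1(0)^\top\eta_2(0)+\sum_i\int_0^{\tau_i}\psi_1(\tau_i-\theta)^\top A_i\eta_2(-\theta)\,d\theta .
$$
Differentiating along (5) gives
$$
J(H\zeta_1,\zeta_2)+J(\zeta_1,H\zeta_2)=\psi_1^\top BB^\top\psi_2-\eta_1^\top Q\eta_2. \tag{6}
$$
The right-hand side is symmetric, so the antisymmetric part of $J$ is conserved. It therefore vanishes on the stable subspace $\mathcal E$ of $H$, and also on the antistable subspace. On each of them,
$$
|\psi_1^\top\eta_2-\psi_2^\top\eta_1|\le2\tau e^{3\tau}|\zeta_1||\zeta_2|\le\tfrac73\tau|\zeta_1||\zeta_2|. \tag{7}
$$

A subspace of dimension greater than $n_\chi$ contains two unit vectors of the form $(\eta,\psi)$ and $(\psi,-\eta)$, and these violate (7). Hence both subspaces have dimension $n_\chi$. Taking $\zeta_1=\zeta$ and $\zeta_2=H\zeta$ in (7), and replacing $H$ by $H_0$, we obtain
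$$
|B^\top\psi|^2+2\psi^\top\bar A\eta+\eta^\top Q\eta\le14\tau|\zeta|^2\qquad\forall\zeta=(\eta,\psi)\in\mathcal E. \tag{8}
$$

*Step 3: $\mathcal E$ is a graph.* In case (a), a unit vector with $|\psi|\ge4|\eta|$ would make the left-hand side of (8) at least $|\psi|^2/2\ge8/17>14/30$. Thus $|\psi|\le4|\eta|$ on $\mathcal E$.

In case (b), we claim that $|\psi|\le R|\eta|$ on $\mathcal E$ for all small $\tau$, uniformly in $\ell$, $\alpha$ and $\Lambda$. Otherwise, along a sequence with $\tau\to0$, the matrices $Q$ converge and the subspaces $\mathcal E$ converge to a subspace $\mathcal E_\infty$ containing a nonzero vector $(0,\psi)$. This subspace is invariant under the limit of $H_0$, whose restriction to it has spectrum in $\operatorname{Re}s\le0$.

By (8), every $(0,\psi)\in\mathcal E_\infty$ has $B^\top\psi=0$, and is thus mapped to $(0,-\bar A^\top\psi)$. These vectors form a nonzero invariant subspace. As $\bar A$ is Hurwitz, the spectrum on it lies in $\operatorname{Re}s>0$. This contradiction proves the claim.

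In both cases $\mathcal E=\{(\eta,X\eta)\}$, and on $\mathcal E$ we have $\dot\eta=F\eta$ with $\|F\|\le3\sqrt{1+\|X\|^2}$. Set $\kappa=e^{\tau\|F\|}$. Then
$$
\sqrt2\,\tau\kappa(\|X\|+2)\le1. \tag{9}
$$
In case (a) this follows from $\|X\|\le4$ and $\kappa<2$. In case (b) it holds after increasing $\lambda_0$.

Let $q_i(\theta)=e^{(\tau_i-\theta)F^\top}X^\top b_i$. The restriction of $J$ to $\mathcal E$ has the symmetric matrix
$$
P=X^\top+\sum_i\int_0^{\tau_i}q_i(\theta)c_ie^{-\theta F}d\theta .
$$
Equations (5) and (6) give
$$
F=A+\sum_iA_ie^{-\tau_iF}+BB^\top X,\qquad \operatorname{He}(PF)=X^\top BB^\top X-Q. \tag{10}
$$

*Step 4: the functional.* For $\xi\in\mathcal D$ and any $\rho$, put
$$
w_i(\theta)=g_i(\theta)-c_ie^{-\theta F}\eta,\qquad r=\rho-B^\top X\eta,\qquad d=v-F\eta .
$$
By (1) and (10),
$$
w_i(0)=0,\qquad \dot w_i=-w_i'-c_ie^{-\theta F}d,\qquad d=\sum_ib_iw_i(\tau_i)+Br .
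$$
For $m=\sum_i\int_0^{\tau_i}q_iw_i\,d\theta$, integration by parts gives $\dot m=-F^\top m-Pd+X^\top Br$. By (10), the form $V_0=\eta^\top P\eta+2\eta^\top m$ then satisfies
$$
\dot V_0+S=-\alpha|\eta|^2-|r|^2+2d^\top m .
$$

Write $\|w\|^2=\sum_i\int_0^{\tau_i}w_i^2d\theta$ and $V_2=\sum_i\int_0^{\tau_i}(2-\theta/\tau)w_i^2d\theta$. Integration by parts and the Cauchy–Schwarz inequality give
$$
\dot V_2\le-\sum_iw_i(\tau_i)^2-\frac{\|w\|^2}{\tau}+4\kappa\sqrt\tau\,\|w\||d|,
$$
$$
|m|\le\kappa\|X\|\sqrt\tau\,\|w\|,\qquad \tfrac12|d|^2\le|r|^2+\sum_iw_i(\tau_i)^2 .
$$
Consequently, by (9),
$$
\dot V_0+\dot V_2+S\le-\alpha|\eta|^2-\frac{|d|^2}2-\frac{\|w\|^2}\tau+2\kappa(\|X\|+2)\sqrt\tau\,\|w\||d|\le-\alpha|\eta|^2 .
$$
The form $V_0+V_2$ is single-integral, so Proposition 1 completes the proof. ∎

### B. Scalar Boundary Dynamics

Let $n_\chi=1$, and write $a=A$, $k_i=-b_ic_i$ and $\gamma=\ell|B||Z|$. The construction uses the classical action of the harmonic oscillator,
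$$
U_\theta(\eta,g)=\nu\,\frac{(\eta^2+g^2)\cos\nu\theta-2\eta g}{\sin\nu\theta},\qquad 0<\nu\theta<\pi .
$$

**Fact 2.** *Let $c_i=1$, $\nu,\delta>0$ and $\nu(\tau_i+\delta)<\pi$. The single-integral form $W=\int_0^{\tau_i}U_{\theta+\delta}(\eta,g_i(\theta))\,d\theta$ satisfies*
$$
\dot W\le\tau_i(v^2-\nu^2\eta^2)-U_{\tau_i+\delta}(\eta,u_i)-2\nu\tan(\nu\delta/2)\,\eta^2. \tag{11}
$$

*Proof.* Differentiation gives $\partial_\theta U+\frac14(\partial_\eta U)^2=-\nu^2\eta^2$. Hence $\partial_\theta U+v\,\partial_\eta U\le v^2-\nu^2\eta^2$. Since $\dot g_i=-g_i'$,
$$
\dot W=\int_0^{\tau_i}(\partial_\theta U+v\,\partial_\eta U)\,d\theta+U_\delta(\eta,\eta)-U_{\tau_i+\delta}(\eta,u_i).
$$
Finally, $U_\delta(\eta,\eta)=-2\nu\tan(\nu\delta/2)\eta^2$. ∎

**Theorem 2.** *Let $n_\chi=1$, with $n_x$ and $\Lambda$ arbitrary. A single-integral certificate exists if and only if $\sum_ik_i>a$ and*
$$
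\Big|j\omega-a+\sum_ik_ie^{-j\omega\theta_i}\Big|>\gamma\qquad\forall\omega\ge0,\ \ \forall\theta_i\in[-\tau_i,\tau_i]. \tag{12}
$$

*Proof. Necessity.* By Fact 1, $\Delta$ has no zero on $[0,\infty)$, so $\sum_ik_i-a=\Delta(0)>0$. Suppose that (12) fails at $\omega,\theta_i$. Take
$$
\eta=(1,0,0),\qquad v=(0,\omega,0),\qquad u_i=c_i(\cos\omega\theta_i,\,-\sin\omega\theta_i,\,0),
$$
$$
\varepsilon_i(z)=c_i\Big(\cos\omega\theta_iz,\ -\frac{\theta_i}{\tau_i}\sin\omega\theta_iz,\ \sqrt{1-\theta_i^2/\tau_i^2}\,\sin\omega\theta_iz\Big).
$$
The row $v-a\eta-\sum_ib_iu_i$ has length at most $\gamma$, so it equals $B\rho$ for some $\rho$ with $\|\rho\|_F\le\ell|Z|$. These data satisfy the hypotheses of Proposition 2, which excludes a single-integral certificate.

*Sufficiency.* Increase the transit times proportionally from $0$ to $\tau_i$. Initially the only zero of $\Delta$ is $a-\sum_ik_i<0$, and (12) excludes imaginary zeros along the way. Thus $\Delta$ is stable.

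Rescale the components of $\varepsilon$ so that $c_i\in\{0,1\}$. Let $\mathcal Q$ be the convex cone of quadratic forms in $(\eta,u,\rho)$ that bound $\dot V+\iota S$ from above, for some form (3) and some $\iota\ge0$. No sign is imposed on $V$. This cone contains

- the form $S$;
- the forms $\pm\eta v$, obtained from $V=\pm\eta^2/2$;
- the forms $\pm((c_i\eta)^2-u_i^2)$, obtained from $V=\pm\int_0^{\tau_i} g_i^2d\theta$;
- the right-hand sides of (11).

By Proposition 1, it suffices to show that $\mathcal Q$ contains a negative definite form. Suppose it does not. Separation gives a nonzero matrix $\Sigma\succeq0$ whose trace pairing with every member of $\mathcal Q$ is nonnegative. Regard $\Sigma$ as a Gram matrix, so that $\eta$, $u_i$, $v$ and the components of $\rho$ become Euclidean vectors. The first three items give
$$
\|\rho\|_F\le\ell|Z||\eta|,\qquad \eta\perp v,\qquad |u_i|=c_i|\eta| .
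$$
Thus $\eta\ne0$, and we normalize $|\eta|=1$. Channels with $c_i=0$ have $u_i=0$ and $k_i=0$, so they can be ignored.

Let $\omega_0=|v|$, and let $\phi_i\in[0,\pi]$ be the angle between $\eta$ and $u_i$. Letting $\delta\to0$ in the last item gives
$$
\tau_i(\omega_0^2-\nu^2)\ge2\nu\,\frac{\cos\nu\tau_i-\cos\phi_i}{\sin\nu\tau_i}\qquad\text{for }0<\nu\tau_i<\pi .
$$
If $\omega_0\tau_i<\nu\tau_i<\phi_i$, the left-hand side is negative and the right-hand side is positive. Therefore $\phi_i\le\omega_0\tau_i$.

Put $\omega_1=\sum_i|k_i|\sin\phi_i$ and $\omega=\max\{\omega_0,\omega_1\}$. Decomposing $B\rho=v-a\eta+\sum_ik_iu_i$ along $\eta$ and its orthogonal complement, we find
$$
\gamma^2\ge\Big(\sum_ik_i\cos\phi_i-a\Big)^2+(\omega-\omega_1)^2 .
$$
Choose $\theta_i\in[-\tau_i,\tau_i]$ with $\omega\theta_i=\operatorname{sign}(k_i)\phi_i$. The right-hand side is then the squared modulus in (12), a contradiction. ∎

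**Remark 1.** For $n_\chi=1$, a gain that has a single-integral certificate keeps one when any of the speeds is increased. A gain that relies on slow transport to stabilize the error cannot have one.

## IV. Limits of Single-Integral Functionals

We use Hayes's theorem [10]: for $k>|a|$, the function $s-a+ke^{-s\tau}$ is stable if and only if
$$
\tau<\tau^*:=\frac{\arccos(a/k)}{\sqrt{k^2-a^2}}. \tag{13}
$$

**Theorem 3.** *If $n_\chi=n_x=1$, a single-integral certificate exists if and only if* (C) *holds. For every other pair $(n_\chi,n_x)$, some system with $B=0$ has a certificate but no single-integral certificate.*

*Proof. The case $(1,1)$.* Assume (C) and write $k=k_1$. Then $|\Delta(j\omega)|>\gamma$ for all $\omega$, and $k-a>\gamma$. We verify (12). If $k\le0$, the real part of the expression in (12) is at least $k-a>\gamma$.

Let $k>0$, and suppose that (12) fails at $(\omega,\theta)$. The angle $\phi=\arccos(\cos\omega\theta)$ satisfies $\phi\le\omega\tau$, so
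$$
(k\cos\phi-a)^2+\max\{0,\phi/\tau-k\sin\phi\}^2\le\gamma^2 .
$$
If $\phi\ge k\tau\sin\phi$, the left-hand side is $|\Delta(j\phi/\tau)|^2$, a contradiction. Otherwise $k\tau>1$ and $\phi<\phi_*$, where $\phi_*\in(0,\pi)$ solves $\phi_*=k\tau\sin\phi_*$.

We have $a<k\cos\phi_*$. This is immediate if $a\le-k$. If $|a|<k$, it follows from (13), because $\phi/\sin\phi$ is increasing. Hence
$$
0<\Delta(j\phi_*/\tau)=k\cos\phi_*-a<k\cos\phi-a\le\gamma,
$$
again a contradiction. Theorem 2 now gives the certificate.

*The case $(1,2)$.* Take $A=0$, $C=(1,1)^\top$, $M=(2,-1)$, $L=1$ and $\tau_1=1$. For $\tau_2=1$, $\Delta=s+e^{-s}$ is stable, so $\Delta$ is stable for all $\tau_2$ near $1$. However, (12) fails at $\omega=\sqrt3$, $\theta_1=\pi/(3\sqrt3)$, $\theta_2=0$.

*The case $(2,1)$.* We use a stability window of the delayed oscillator [11]. Take
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad L=\begin{bmatrix}0\\k\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad M=1,\quad k=\tan\frac\pi{12},\quad \tau=11.1 .
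$$
Then $\det\Delta=s^2+1+ke^{-s\tau}$. As the gain increases from zero, the zeros $\pm j$ move to the left, since their real parts have derivative $\frac12\sin\tau<0$. For a gain in $(0,k]$, an imaginary zero requires $\sin\omega\tau=0$ and $|1-\omega^2|\le k$. This is impossible, because
$$
3\pi<9.49<\tau\sqrt{1-k}<\tau\sqrt{1+k}<12.5<4\pi .
$$
Thus $\Delta$ is stable.

Apply Proposition 2 with $m=4$. Let the two rows of $\eta$ and the row $u$ be the first three coordinate vectors. Then $\eta v^\top$ is skew-symmetric. It remains to find unit vectors $h(\theta)=\varepsilon(\theta/\tau)\in\mathbb R^4$ whose first two components are absolutely continuous and satisfy
$$
h_1'=h_2,\quad h_2'=-h_1-kh_3,\quad (h_1,h_2)(0)=(1,0),\quad (h_1,h_2)(\tau)=(0,0).
$$
The components $h_3,h_4$ may jump.

With $h_3'=kh_2$ and $h_4=0$, these equations describe a rotation about $(-\sin\frac\pi{12},0,\cos\frac\pi{12},0)$. A half turn takes time $\pi\cos\frac\pi{12}$. Let $n(\phi)=(\cos\phi,0,-\sin\phi,0)$. A half turn, followed by a change of sign of $h_3$, maps $\pm n(\phi)$ to $\mp n(\phi+\pi/6)$. Starting from $n(0)$, three such steps reach $h_1=h_2=0$ before time $3\pi<\tau$. From then on, set $h=(0,0,0,1)$.

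*The remaining cases.* Append uncoupled stable ODE states and uncoupled transport equations to one of these examples. A single-integral certificate for the larger system would restrict to one for the example. In all the examples a certificate exists, because $B=0$ and $\Delta$ is stable. ∎

One may try to close the gap with finitely many integral states. For $n_x=1$, consider
$$
V(\xi)=\int_0^1p(z)\varepsilon(z)^2dz+(\mathcal K\xi)^\top P\,\mathcal K\xi, \tag{14}
$$
where $p\in\mathcal C^1[0,1]$, $P$ is symmetric, and $\mathcal K:\mathcal Z\to\mathbb R^r$ is any bounded linear map. With $r=2n_\chi+r'$, this class contains (3) plus any quadratic form in $\eta$ and $r'$ integral states.

**Theorem 4.** *Let $\Lambda=M=1$, $B=0$, $n_\chi=3$ and $K\ge1$. Choose $A,C,L$ with $\det(sI-A)=s(s+2)(s+K)$ and*
$$
C(sI-A)^{-1}L=G_K(s):=\frac{K(s+1)^2}{s(s+2)(s+K)} .
$$
*Then $\Delta$ is stable, and remains so for every larger speed. Yet for each $r$ and all sufficiently large $K$, no certificate has the form* (14).

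*Proof. Step 1: stability.* For zero transit time, $\det\Delta=s^3+(2K+2)s^2+4Ks+K$ is Hurwitz. Let the transit time $\tau$ range over $[0,1]$. The origin is never a zero. A zero $j\omega$ with $\omega>0$ requires $G_K(j\omega)e^{-j\omega\tau}=-1$. Taking moduli gives $2\omega^2\le1$. The phase
$$
-\tfrac\pi2+2\arctan\omega-\arctan\tfrac\omega2-\arctan\tfrac\omega K-\omega\tau
$$
then lies in $(-\pi,0)$, so there is no such zero.

*Step 2: the weight is almost constant.* Suppose that (14) is a certificate. Every open subinterval supports a nonzero smooth $\varepsilon$ with $\mathcal K(\varepsilon,0)=0$. Testing (2) on these states gives $p>0$ and $p'\le0$. Normalize $p(1/4)=1$.

Let $\mathcal G_K$ be the causal operator on $\mathcal L^2(0,1/4)$ with transfer function $G_K$. As $K\to\infty$, it converges strongly to the operator with transfer function $1+\frac1{s(s+2)}$, which is the identity plus a compact operator. Given $\delta\in(0,1)$, there is therefore a fixed subspace of dimension $2r+1$ on which $\|\mathcal G_Ku\|^2\ge(1-\delta)\|u\|^2$ for all large $K$. The threshold on $K$ depends only on $r$ and $\delta$.

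For $u$ in this subspace, start (1) from $\eta=0$, with $\varepsilon(0,z)=u(1-z)$ for $z>3/4$ and zero elsewhere. At time $1/4$, the profile is supported in $[0,1/4]$ and has norm $\|\mathcal G_Ku\|$. We can choose $\|u\|=1$ so that the $2r$ linear equations $\mathcal K\xi(0)=\mathcal K\xi(1/4)=0$ hold. Then
$$
1-\delta\le V(\xi(1/4))\le V(\xi(0))\le p(3/4).
$$
Hence $1-\delta\le p\le1$ on $\mathcal I=[1/4,3/4]$.

*Step 3: a state at which $V$ increases.* Fix $r+1$ distinct frequencies in $[1/8,1/4]$. At each of them $2\le|G_K(j\omega)|\le5$. The span of the corresponding functions $e^{-j\omega z}$ in $\mathcal L^2(\mathcal I)$ contains a unit vector $f$ with $\mathcal K(f,0)=0$, where $f$ is extended by zero.

The maximum of $|\int_{\mathcal I}e^{j\omega z}f\,dz|$ over these frequencies is a norm on that span. So at one of them, this integral has modulus at least some $d_r>0$ depending only on $r$. Fix that frequency.

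Let $h\in\mathcal H^1$ equal $-G_K(j\omega)$ on $[0,1/4]$ and $e^{j\omega}$ on $[3/4,1]$, with $h'$ a constant multiple of $e^{j\omega z}f$. Then $\|h'\|\le6/d_r$, and
$$
\int_{\mathcal I}\big|(|h|^2)'\big|\,dz\le\Gamma_r:=\frac{12}{d_r}\Big(5+\frac6{d_r}\Big).
$$

The complex state with $\varepsilon=e^{-j\omega z}h$ and $\eta=-(j\omega I-A)^{-1}L$ belongs to $\mathcal D$ and has $u=1$. Its time derivative $(-\varepsilon',v)$ differs from $j\omega\xi$ by a multiple of $(f,0)$. The second term of (14) thus contributes nothing to $\dot V$, and
$$
\dot V=-\int_{\mathcal I}p\,(|h|^2)'dz\ge|G_K(j\omega)|^2-1-\delta\Gamma_r\ge3-\delta\Gamma_r .
$$
For $\delta<3/\Gamma_r$ this contradicts (2). ∎

**Remark 2.** The kernels in (14) may depend on the system, so Theorem 4 is not tied to a polynomial basis. It makes no claim about functionals with kernels of infinite rank or with spatial derivatives.

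## V. Numerical Example

We first record a limit of the conditions in [8] that holds in every dimension.

**Fact 3.** *Assume that the matrix inequalities of* [8, Theorem 1] *hold, and let $\|\Theta\|\le\ell$. Then every eigenvalue $s$ of $A+B\Theta Z$ satisfies $\operatorname{Re}s<(2-\sqrt3)\bar\lambda$, where $\bar\lambda=\max_i\lambda_i$.*

*Proof.* Those inequalities involve constant matrices $P_1,P_2,P_3$ and a scalar $\mu>0$. They give $P_3\succ e^\mu P_2P_1^{-1}P_2^\top$. With $u=0$, they also give, for all vectors $g$, $\rho$ and $\eta\ne0$,
$$
-\mu e^{-\mu}g^\top\Lambda P_1g+2v^\top P_2g+2\eta^\top P_3v+2\eta^\top P_2\Lambda C\eta+\eta^\top C^\top\Lambda P_1C\eta+\iota S<0 .
$$
Let $\sigma=\operatorname{Re}s/\bar\lambda\ge0$. Take an eigenvector $\eta$ and $\rho=\Theta Z\eta$, so that $v=s\eta$ and $S\ge0$. Put $w=P_1^{-1/2}P_2^\top\eta$. Maximizing over $g$ and completing the square in $C\eta$ gives
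$$
\big(e^\mu\sigma^2/\mu+2e^\mu\sigma-1\big)\bar\lambda|w|^2<0 .
$$
Hence $1>(1+\mu)(\sigma^2/\mu+2\sigma)\ge(\sigma+\sqrt{2\sigma})^2$, that is, $\sigma<2-\sqrt3$. ∎

Consider now $\dot\chi=a\chi+\Psi(\chi)$ with $\Lambda=C=M=1$ and $L=k$. By Fact 3, the conditions of [8] require $a+\ell<0.268$, whatever the gain.

For $a=0$ and $k=1/2$, $\Delta$ is stable and $|\Delta(j\omega)|^2=\frac14+\omega^2-\omega\sin\omega\ge\frac14$. Theorem 3 gives a single-integral certificate for every $\ell<1/2$. This is sharp for that gain, since $\Psi(\chi)=\chi/2$ admits a constant nonzero error.

For $\Psi=0$, the functional can be written down for all $k>|a|$ and all transit times $\tau<\tau^*$. With $\nu=\sqrt{k^2-a^2}$ and $\delta=\tau^*-\tau$, let
$$
V=(1-a\tau)\eta^2+\int_0^\tau\Big[(k^2\tau-a)g(\theta)^2+U_{\theta+\delta}(\eta,g(\theta))\Big]d\theta .
$$
Since $v=a\eta-ku$,
$$
U_{\tau^*}(\eta,u)=2\eta v+a(u^2-\eta^2),\qquad v^2-\nu^2\eta^2=2a\eta v+k^2(u^2-\eta^2).
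$$
Fact 2 then gives $\dot V\le-2\nu\tan(\nu\delta/2)\eta^2$, and Proposition 1 applies with $B=0$. For $\tau=k=1$ this covers every growth rate $0\le a<1$. No constant gain stabilizes the error when $a\ge1$ [10].

## VI. Conclusion

This paper examined how much a single-integral Lyapunov functional can prove about a constant-gain boundary observer. With space-dependent weights, it matches every quadratic certificate under the fast-transport hypotheses of Theorem 1, and at all speeds when the ODE and the PDE are scalar. Its existence was characterized for scalar boundary dynamics with any number of speeds. It can fail in every pair of dimensions other than $(1,1)$, and for third-order boundary dynamics no bounded number of integral states repairs it.

These results concern a given gain and do not make the search for $L$ convex. The best constant in Theorem 1(a), and an analogue of (12) for $n_\chi\ge2$, remain open.

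## References

[1] M. Bajodek, A. Seuret, and F. Gouaisbaut. On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.

[2] M. Barreau, A. Seuret, F. Gouaisbaut, and L. Baudouin. Lyapunov stability analysis of a string equation coupled with an ordinary differential system. *IEEE Trans. Automatic Control*, 63:3850–3857, 2018.

[3] G. Bastin and J.-M. Coron. On boundary feedback stabilization of non-uniform linear 2×2 hyperbolic systems over a bounded interval. *Systems & Control Letters*, 60:900–906, 2011.

[4] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Springer, 2016.

[5] F. Castillo, E. Witrant, C. Prieur, and L. Dugard. Boundary observers for linear and quasi-linear hyperbolic systems with application to flow control. *Automatica*, 49:3180–3188, 2013.

[6] R. D. Driver. On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. *SIAM Review*, 10:329–341, 1968.

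[7] F. Ferrante and A. Cristofaro. Boundary observer design for coupled ODEs-hyperbolic PDEs systems. In *Proc. European Control Conference*, pages 2418–2423, 2019.

[8] F. Ferrante and A. Cristofaro. Observer design for systems of conservation laws with Lipschitz nonlinear boundary dynamics. In *Proc. American Control Conference*, 2020. arXiv:2101.06719.

[9] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[10] N. D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. *J. London Math. Soc.*, 25:226–232, 1950.

[11] C. S. Hsu and S. J. Bhatt. Stability charts for second-order dynamical systems with time lag. *J. Applied Mechanics*, 33:119–124, 1966.

[12] V. L. Kharitonov and A. P. Zhabko. Lyapunov–Krasovskii approach to the robust stability analysis of time-delay systems. *Automatica*, 39:15–20, 2003.

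[13] M. Krstic and A. Smyshlyaev. Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays. *Systems & Control Letters*, 57:750–758, 2008.

[14] L. Mandelstam and I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Physics (USSR)*, 9:249–254, 1945.

[15] M. M. Peet, A. Papachristodoulou, and S. Lall. Positive forms and stability of linear time-delay systems. *SIAM J. Control and Optimization*, 47, 2009. arXiv:0707.0230.

[16] J. E. Potter. Matrix quadratic solutions. *SIAM J. Applied Mathematics*, 14:496–501, 1966.

[17] T. H. Scholl. Lyapunov–Krasovskii functionals of robust type for the stability analysis in time-delay systems. arXiv:2312.16738.

[18] N.-T. Trinh, V. Andrieu, and C.-Z. Xu. Design of integral controllers for nonlinear systems governed by scalar hyperbolic partial differential equations. *IEEE Trans. Automatic Control*, 62:4527–4536, 2017.
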